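# A Critical Exponent for the Consensus Amplitude of Networked Identical Nonlinear Negative-Imaginary Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output strictly negative-imaginary (OSNI) controllers can drive identical lossless negative-imaginary (NI) plants to a common oscillation. This paper asks whether the controller can be chosen so that arbitrarily large common oscillations are reached from initial states of positive measure. For the plants $\ddot y+\kappa y+\beta|y|^{r-1}y=u$, with $\kappa,\beta>0$ and $r>1$, on a connected undirected graph, this is possible if and only if $r\le5$. For $r\le 5$, a second-order OSNI controller achieves global consensus and makes every common oscillation stable. For $r>5$, every dynamic linear OSNI controller imposes a finite ceiling on the agreed amplitude, valid for almost all initial states. The same holds for smooth nonlinear controllers that use relative outputs and whose network linearisation is stable, NI and non-constant. For Duffing plants with first-order controllers, an explicit ceiling is given in terms of the algebraic connectivity. Under a fixed DC-gain margin, it is asymptotically sharp as the connectivity tends to zero.

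## 1. Introduction

Negative-imaginary (NI) systems (Lanzon and Petersen, 2008) model structures in which a force is applied and the co-located position is measured. Wang et al. (2015) used the NI property to obtain output consensus of linear plants. Ghallab et al. (2018) formulated the property for nonlinear systems. Shi et al. (2021) then proved output consensus for identical nonlinear NI plants under the protocol $u=[\mathcal L_n\otimes M(s)]y$, where $\mathcal L_n$ is a graph Laplacian and $M(s)$ is output strictly negative-imaginary (OSNI). Heterogeneous plants and nonlinear edge controllers are treated in Shi et al. (2020, 2023).

These nonlinear results show that the outputs approach one another, but they do not identify the common motion. For linear plants, the average of the plant states is unaffected by the protocol, so a common oscillation of any size survives. Barkai and Morărescu (2026) study how network perturbations change such linear agreement trajectories. For nonlinear Hamiltonian agents with static diffusive coupling, Tourigny (2017) points out that the limit is not given by averaging and investigates it numerically.

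This paper considers a design question which, to our knowledge, has not been posed: *can the NI controller be chosen so that the network is able to agree on oscillations of any size?* We study undamped plants with one degree of freedom and an odd, strongly increasing spring force that grows like $|y|^r$, $r>1$. The following results are added to the convergence theorems above.

(a) If $r>5$, every controller that uses relative outputs and has a stable, non-constant NI linearisation imposes an amplitude ceiling. Its order and gain are arbitrary (Theorem 5).

(b) If $r<5$, a second-order OSNI controller avoids a ceiling (Theorem 6). For power-law and odd polynomial springs, the case $r=5$ is also settled, and whenever a ceiling is avoidable, all amplitudes can be made stable at once (Theorem 7).

(c) The controller $a/(s+b)$ used in the example of Shi et al. (2021) imposes a ceiling for every $r>1$. For Duffing plants, the squared amplitude is almost always at most $2\lambda_2a/(3\beta b)$, where $\lambda_2$ is the algebraic connectivity (Theorem 8).

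Several tools are borrowed. The modal decomposition is that of Pecora and Carroll (1998). The passage from instability to a null set follows the argument used for non-isolated saddle points by Panageas and Piliouras (2017). The link between damping and the slope of the energy loss per cycle is familiar from subharmonic Melnikov theory (Guckenheimer and Holmes, 1983) and from the beam instability of Robinson (1964). Lemma 4 is an argument of circle criterion type (Zames, 1966). Growth thresholds caused by fast oscillation at high energy occur, for a different problem, in Hairer and Mattingly (2009).

*Notation:* $j=\sqrt{-1}$, and $\mathbf 1$ is the vector of ones. The transpose and conjugate transpose of $A$ are $A^T$ and $A^*$. A function is $T$-antiperiodic if $\xi(t+T)=-\xi(t)$. "Null" and "almost all" refer to Lebesgue measure on the closed-loop state space. The letter $c$ denotes positive constants that may change from line to line.

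*Graph Theory Preliminaries:* All graphs are undirected and connected, with $n\ge2$ nodes. For any orientation of the edges, the incidence matrix $\mathcal Q$ satisfies $\mathcal Q\mathbf 1=0$ and $\mathcal Q^T\mathcal Q=\mathcal L_n$. The eigenvalues of $\mathcal L_n$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

## 2. Preliminaries

**Definition 1** (Ghallab et al., 2018). A system with input $u$ and output $y$ is *nonlinear NI* if it has a positive definite $C^1$ storage function whose derivative along solutions is at most $u\dot y$.

**Definition 2** (Lanzon and Petersen, 2008; Bhowmick and Lanzon, 2019). A square, stable, proper, real-rational matrix $K(s)$ is *NI* if $j[K(j\omega)-K(j\omega)^*]\ge0$ for all $\omega>0$. A scalar stable, proper, real-rational $M(s)$ is *OSNI* if, for some $\delta>0$,
$$-\omega\operatorname{Im}M(j\omega)\ge\delta\omega^2|\check M(j\omega)|^2\quad\text{for all }\omega\in\mathbb R,$$
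where $\check M=M-M(\infty)$.

Three known results will be used.

**Theorem 1** (Bhowmick and Lanzon, 2019; see Shi et al., 2021, Theorem 1). *If $(A,B,C,D)$ is a minimal realisation of an OSNI system, there is $Y=Y^T>0$ with $B=-AYC^T$ and $AY+YA^T+2\delta(CAY)^T(CAY)\le0$.*

**Theorem 2** (Shub, 1987, Theorem III.7). *Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the points whose forward iterates remain in a sufficiently small neighbourhood of the fixed point lie in a $C^1$ disc of positive codimension.*

**Theorem 3** (Magnus and Winkler, 1966, Chapter 2). *Let $p$ be continuous and $T$-periodic. Let $\nu_1\ge\nu_2>\nu_3\ge\cdots$ be the $T$-antiperiodic eigenvalues of $d^2/dt^2+p$. An eigenfunction with exactly one zero in $[0,T)$ belongs to $\nu_1$ or $\nu_2$. If $\nu_2<\gamma<\nu_1$, the monodromy matrix of $\ddot\xi+p\xi=\gamma\xi$ has trace less than $-2$.*

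## 3. An Initial Consensus Result

### 3.1 Plants and controllers

Consider $n$ identical plants
$$\ddot y_i+f(y_i)=u_i,\qquad i=1,\dots,n.\tag{1}$$

**Assumption I:** $f$ is odd and of class $C^1$, and $f'\ge\kappa$ for some $\kappa>0$.

**Assumption II:** $f'(y)/y^{r-1}\to r\beta$ as $y\to+\infty$, for some $r>1$ and $\beta>0$.

Assumption I is in force throughout. Each plant is nonlinear NI with storage function $\frac12\dot y_i^2+U(y_i)$, where $U(y)=\int_0^yf$.

Let $q_\alpha(t)$ be the free oscillation with $q_\alpha(0)=\alpha>0$ and $\dot q_\alpha(0)=0$. Its angular frequency $\omega=\omega(\alpha)$ is a $C^1$ function of $\alpha$, given by
$$\frac{\pi}{2\omega}=\int_0^1\Big(2\int_x^1\frac{f(\alpha s)}{\alpha}\,ds\Big)^{-1/2}dx.\tag{2}$$
In particular, $\omega\ge\sqrt\kappa$. The function $q_\alpha$ is even and $(\pi/\omega)$-antiperiodic.

Let $(A,B,C,D)$ be a minimal realisation of a stable $M(s)$. We realise the protocol $u=[\mathcal L_n\otimes M(s)]y$ with one state $z_e$ on each edge:
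$$v=\mathcal Qy,\qquad \dot z_e=Az_e+Bv_e,\qquad u=\mathcal Q^T(Cz_e+Dv_e)_e.\tag{3}$$
Shi et al. (2021) place the states at the nodes. Both realisations project linearly onto the same minimal realisation, so our statements about the agreed amplitude hold for either.

The protocol (3) is a special case of
$$\dot z=F(z,\mathcal Qy),\qquad u=\mathcal Q^TH(z,\mathcal Qy),\tag{4}$$
where $F$ and $H$ are of class $C^1$ and vanish at the origin, and $\partial F/\partial z$ is Hurwitz there. This form allows nonlinear, heterogeneous and centralised controllers.

The closed loop (1), (4) has the *consensus orbits*
$$\Gamma_\alpha=\{(y,\dot y,z)=(q_\alpha(t)\mathbf 1,\dot q_\alpha(t)\mathbf 1,0):t\in\mathbb R\},\qquad \Gamma_0=\{0\}.$$

**Definition 3.** A number $\alpha^*<\infty$ is an *amplitude ceiling* if the initial states whose solutions converge to some $\Gamma_\alpha$ with $\alpha>\alpha^*$ form a null set.

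### 3.2 Convergence to a common oscillation

We call $M(s)$ *admissible* if it is OSNI, $\check M$ has no zero on the imaginary axis, and $\lambda_nM(0)<\kappa$.

The next theorem adapts the Lyapunov argument of Shi et al. (2021). A proof is included because our plants are only locally Lipschitz and our controllers may have zeros.

**Theorem 4.** *If $M(s)$ is admissible, every solution of (1), (3) converges to a consensus orbit $\Gamma_{\alpha_\infty}$. The agreed amplitude $\alpha_\infty\ge0$ is an upper semicontinuous function of the initial state.*

*Proof.* Take $Y$ from Theorem 1 and put $\zeta_e=Y^{-1}z_e-C^Tv_e$. Then $\dot z_e=AY\zeta_e$ and $M(0)=CYC^T+D$. The function
$$W=\sum_i\Big(\tfrac12\dot y_i^2+U(y_i)\Big)+\tfrac12\sum_e\zeta_e^TY\zeta_e-\tfrac12M(0)\,y^T\mathcal L_ny$$
is positive definite and radially unbounded, since $U(y_i)\ge\kappa y_i^2/2$. Along solutions,
$$\dot W=\sum_e\zeta_e^TAY\zeta_e\le-\delta\sum_e(C\dot z_e)^2.$$
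By LaSalle's principle, each limit set consists of solutions that are bounded on $\mathbb R$ and have every $Cz_e$ constant.

Consider such a solution, and let $m(s)$ be the numerator of $\check M$. Then $m(d/dt)v_e$ is constant. Since $m$ has no imaginary roots and $v_e$ is bounded, $v_e$ is constant. Since $A$ is Hurwitz, $z_e=-A^{-1}Bv_e$, and so $u=M(0)\mathcal L_ny$. Multiplying (1) by $y^T\mathcal L_n$ and using $\ddot v=0$ gives
$$\kappa|v|^2\le\sum_{\text{edges }\{i,l\}}(y_i-y_l)\big(f(y_i)-f(y_l)\big)=M(0)|\mathcal L_ny|^2\le\max\{\lambda_nM(0),0\}\,|v|^2.$$
Hence $v=0$ and $z=0$.

The limit set is therefore a union of consensus orbits. On $\Gamma_\alpha$ we have $W=nU(\alpha)$, so it is a single orbit. Finally, $nU(\alpha_\infty)=\inf_{t\ge0}W$ is an infimum of continuous functions of the initial state. ∎

### 3.3 Stable and unstable amplitudes

Write $y=\bar y\mathbf 1+V\xi$, where the columns of $V$ are orthonormal eigenvectors of $\mathcal L_n$ for $\lambda_2,\dots,\lambda_n$. In the linearisation of (1), (4) along $\Gamma_\alpha$, the variation of $\bar y$ decouples from the *transverse system*
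$$\ddot\xi+f'(q_\alpha(t))\xi=\hat Cz+\hat D\xi,\qquad\dot z=\hat Az+\hat B\xi.\tag{5}$$
Here $\hat A$ is Hurwitz. We call $K(s)=\hat C(sI-\hat A)^{-1}\hat B+\hat D$ the *network linearisation* of the controller.

For (3), $K=\operatorname{diag}\{\lambda_2,\dots,\lambda_n\}M$. In this case (5) splits into $n-1$ scalar modes with controllers $\lambda_iM$, together with copies of the stable system $\dot z=Az$.

The coefficients of (5) have period $\pi/\omega$. Let $\Phi_\alpha$ be the monodromy matrix over this period. We call $\alpha>0$ *stable* if the spectral radius of $\Phi_\alpha$ is less than one, and *unstable* if it is greater than one.

**Lemma 1.** *Consider the closed loop (1), (4).*

*(i) The initial states whose solutions converge to some $\Gamma_\alpha$ with $\alpha$ unstable form a null set.*

*(ii) Let $\alpha$ be stable and $\varepsilon>0$. Every solution starting sufficiently near $\Gamma_\alpha$ stays within $\varepsilon$ of it and converges exponentially to some $\Gamma_{\alpha'}$ with $|\alpha'-\alpha|<\varepsilon$.*

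*Proof.* Use the coordinates $(\bar y,x)$, with $x=(\xi,\dot\xi,z)$, on the section $\dot{\bar y}=0$. The flow crosses this section transversally at $(\alpha,0)$. The return map $P=(P_1,P_2)$ near that point is a $C^1$ local diffeomorphism. It fixes the points $(\alpha',0)$, and $DP(\alpha,0)=\operatorname{diag}\{1,\Phi_\alpha^2\}$.

(i) For each unstable $\alpha$, Theorem 2 supplies an open neighbourhood of $(\alpha,0)$ and a disc. Countably many of these neighbourhoods cover all the unstable fixed points. If a solution converges to an unstable $\Gamma_\alpha$, its late returns remain in one of them, so the solution meets the corresponding disc. The trajectories through a disc form the $C^1$ image of a manifold of dimension less than that of the state space. A countable union of such sets is null.

(ii) In an adapted norm and near $(\alpha,0)$, we have $|P_2(\bar y,x)|\le\vartheta|x|$ with $\vartheta<1$, and $|P_1(\bar y,x)-\bar y|\le c|x|$. By induction, $x$ decays geometrically and the total change in $\bar y$ is at most $c|x_0|/(1-\vartheta)$. ∎

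## 4. Amplitude Ceilings for Networked NI Systems

### 4.1 Normalised free oscillations

Put $\theta=\omega t$ and define
$$\varphi(\theta)=\frac{q_\alpha(\theta/\omega)}{\alpha},\quad\psi=\frac{\partial(\alpha\varphi)}{\partial\alpha},\quad\tau=\frac\alpha\omega\frac{d\omega}{d\alpha},\quad w=\frac{f(\alpha)}{\alpha\omega^2},\quad p=\frac{f'(\alpha\varphi)}{\omega^2}.$$
Differentiating $q_\alpha$ with respect to $t$ and $\alpha$ shows that
$$\varphi'\quad\text{and}\quad\psi+\tau\theta\varphi'\tag{6}$$
solve $\xi''+p\xi=0$. Their Wronskian is $w$.

The functions $\varphi$ and $\psi$ are even and $\pi$-antiperiodic, with $\varphi(0)=\psi(0)=1$. Their Fourier coefficients $\varphi_k$ and $\psi_k$ are real and even in $k$. From now on, $k$ ranges over the odd integers and $\langle\cdot\rangle$ denotes the mean over $[0,\pi]$. For odd $\ell\ge1$, let
$$\Lambda_\ell(\alpha)=\frac1w\sum_kk^{1-\ell}\varphi_k(\ell\tau\varphi_k-2\psi_k).$$

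**Lemma 2.** *Suppose Assumptions I and II hold.*

*(i) The numbers $w,\tau$ and the functions $\varphi,\varphi',\psi,p\in C[0,\pi]$ extend continuously to $\alpha\in[0,\infty]$, with $w>0$. At $\alpha=0$, we have $\varphi=\psi=\cos\theta$, $w=1$ and $\tau=0$. At $\alpha=\infty$, we have $\psi=\varphi$ and $\tau=(r-1)/2$. Consequently $\omega$ grows like $\alpha^{(r-1)/2}$, and $\Lambda_\ell(\infty)$ has the sign of $\ell(r-1)-4$.*

*(ii) The number $-w\Lambda_1(\alpha)/\langle\varphi^2\rangle$ is an average, with a positive weight over $x\in(0,1)$, of*
$$\rho(\alpha,x)=\frac{\int_{\alpha x}^\alpha\big(5f(y)-yf'(y)\big)\,dy}{2\int_{\alpha x}^\alpha f(y)\,dy}.$$

*Proof.* (i) The functions $g_\alpha(x)=f(\alpha x)/f(\alpha)$ form a continuous family in $C^1[-1,1]$ for $\alpha\in[0,\infty]$, with $g_0(x)=x$ and $g_\infty(x)=|x|^{r-1}x$. We have
$$\varphi''+wg_\alpha(\varphi)=0,\qquad\varphi(0)=1,\quad\varphi'(0)=0.$$
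The number $w$ is determined by requiring the first zero of $\varphi$, which is simple, to be $\pi/2$. Thus $w$, $\varphi$, $\varphi'$ and $p=wg_\alpha'(\varphi)$ are continuous on $[0,\infty]$.

It follows that the solution of $\xi''+p\xi=0$ with $\xi(0)=1$ and $\xi'(0)=0$ is also continuous in $\alpha$. By (6), it equals $\psi+\tau\theta\varphi'$ and satisfies $\xi'(\pi)=\pi w\tau$. Hence $\tau$ and $\psi$ extend continuously. At $\alpha=0$ this solution is $\cos\theta$. At $\alpha=\infty$ it is $\varphi+\frac{r-1}2\theta\varphi'$, because $s\varphi(s^{(r-1)/2}\theta)$ solves the limiting nonlinear equation for every $s>0$.

(ii) Let
$$S(\alpha)=\frac1{2\pi}\int_0^{2\pi/\omega}q_\alpha^2\,dt=\frac{\alpha^2\langle\varphi^2\rangle}{\omega}.$$
Differentiation and Parseval's identity give
$$\frac\alpha S\frac{dS}{d\alpha}=\frac{2\langle\varphi\psi\rangle-\tau\langle\varphi^2\rangle}{\langle\varphi^2\rangle}=-\frac{w\Lambda_1}{\langle\varphi^2\rangle}.$$
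By conservation of energy,
$$S=\frac2\pi\int_0^1x^2\Delta^{-1/2}dx,\qquad\Delta=2\alpha^{-5}\int_x^1f(\alpha s)\,ds.$$
Now $-\alpha\,\partial_\alpha\Delta/(2\Delta)=\rho$, which is bounded for $\alpha$ in compact sets. Differentiating under the integral proves the claim, with weight $x^2\Delta^{-1/2}$. ∎

### 4.2 The critical Floquet exponents

In the time $\theta$, the controller in (5) becomes
$$N(s)=\omega^{-2}K(\omega s).\tag{7}$$
Write $\partial=d/d\theta$, and let $N(\sigma+\partial)$ multiply the $k$-th Fourier coefficient by $N(\sigma+jk)$. We call $\sigma$ an *exponent* if
$$[(\sigma+\partial)^2+p]\,\xi=N(\sigma+\partial)\,\xi\tag{8}$$
has a nonzero $\pi$-antiperiodic solution.

For $\operatorname{Re}\sigma\ge0$, this is equivalent to $-e^{\pi\sigma}$ being an eigenvalue of $\Phi_\alpha$. Indeed, a Floquet solution with this multiplier is $e^{\sigma\theta}$ times an antiperiodic function. Since $\hat A$ is Hurwitz, its $z$-component is uniquely determined by its $\xi$-component, one harmonic at a time.

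Let $\Omega$ be the union of the discs $|s-jk|<3/4$. Note that $|\operatorname{Im}s|>1/4$ on $\Omega$. Let $\mathscr B$ be the Banach space of bounded holomorphic $d\times d$ matrix functions on $\Omega$, with the supremum norm $\|\cdot\|$. Equation (8) makes sense for all $N\in\mathscr B$ and $|\sigma|<3/4$. Put
$$N^\sim(s)=N(-s)^T,\qquad N_o=\tfrac12(N-N^\sim),\qquad T(s)=\begin{bmatrix}0&s\\-s&\tau\end{bmatrix}\otimes I_d.$$

**Lemma 3.** *Suppose Assumptions I and II hold. There is $\eta>0$ such that the following hold for all $\alpha>0$ and $\|N\|<\eta$. Both $\eta$ and the implied constants depend only on $f$ and $d$.*

*(i) The exponents with $|\sigma|\le1/2$ are the zeros of $\chi(\sigma)=\det[T(\sigma)-G(\sigma)]$. Here $G$ is holomorphic and, up to errors $O(\|N\|^2)$, its blocks are*
$$\begin{gathered}G_{11}=\frac1w\sum_kk^2\varphi_k^2N(\sigma+jk),\qquad G_{22}=\frac1w\sum_k\psi_k^2N(\sigma+jk),\\G_{21}=-G_{12}=\frac1w\sum_kjk\varphi_k\psi_kN(\sigma+jk).\end{gathered}\tag{9}$$

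*(ii) There are $2d$ such zeros, counted with multiplicity. Their sum is*
$$\Sigma(N)=L(\operatorname{tr}N_o)+O(\|N\|\,\|N_o\|),\tag{10}$$
*where*
$$L(g)=\frac1w\sum_k\big[\tau k^2\varphi_k^2\,g'(jk)-2jk\varphi_k\psi_k\,g(jk)\big].$$
*Moreover, $L(g)=O(\|g\|)$, and $L(s^{-\ell})=j^{1-\ell}\Lambda_\ell$ for odd $\ell\ge1$.*

*(iii) Let $d=1$, and let $N$ be real-rational and stable with $\sup_{\operatorname{Re}s\ge0}|N(s)|<\eta$. If $\Sigma(N)<0$ and $\chi(0)>0$, then no exponent has $\operatorname{Re}\sigma\ge0$.*

*Proof.* (i) Substitute
$$\xi=\varphi'h_1+\psi h_2,\qquad(\sigma+\partial)\xi=\varphi''h_1+(\psi'+\tau\varphi')h_2.$$
This substitution has determinant $w$. Variation of constants with the solutions (6) turns (8) into an equation for a $\pi$-periodic function $h=(h_1,h_2)$:
$$T(\sigma+\partial)h=\mathcal K(\sigma)h,\qquad\mathcal K(\sigma)=\frac1w\begin{bmatrix}\varphi'\\\psi\end{bmatrix}N(\sigma+\partial)\begin{bmatrix}\varphi'&\psi\end{bmatrix}.\tag{11}$$
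By Lemma 2(i), $\mathcal K$ has norm $O(\|N\|)$ on $L^2$, uniformly in $\alpha$. Likewise,
$$T(s)^{-1}=\frac1{s^2}\begin{bmatrix}\tau&-s\\s&0\end{bmatrix}\otimes I_d$$
is uniformly bounded for $|s|\ge1/2$.

Let $\Pi h=\langle h\rangle$ and $R(\sigma)=T(\sigma+\partial)^{-1}(I-\Pi)$. The harmonics of $h$ are even, so $R$ is uniformly bounded for $|\sigma|<3/4$. For small $\|N\|$, the mean-free part of (11) is equivalent to $h=(I-R\mathcal K)^{-1}\Pi h$. Its mean then reads $[T(\sigma)-G(\sigma)]\Pi h=0$, where
$$G=\sum_{m\ge0}\Pi\,\mathcal K(R\mathcal K)^m\,\Pi.$$
The term with $m=0$ gives (9).

(ii) Choose $\eta$ so that this construction applies for $\|N\|<2\eta$, with $T^{-1}G$ of norm less than $1/2$ on $|\sigma|=1/2$. Since $\chi=\sigma^{2d}\det(I-T^{-1}G)$, the argument principle gives exactly $2d$ zeros, all inside this circle. Their sum is
$$\Sigma(N)=-\frac1{2\pi j}\oint_{|\sigma|=1/2}\operatorname{tr}\log(I-T^{-1}G)\,d\sigma.$$
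Thus $\Sigma$ is holomorphic in $N$ and bounded by $d$. Cauchy's estimate bounds its second derivative on $\|N\|<\eta$, uniformly in $\alpha$.

The linear part of $\Sigma$ is the residue at zero of $\operatorname{tr}(T^{-1}G)$, with $G$ replaced by the sums in (9). It equals
$$\operatorname{tr}\big[\tau G_{11}'(0)+G_{12}(0)-G_{21}(0)\big]=L(\operatorname{tr}N).$$

Next, transpose (11) with respect to the bilinear form $\langle h^T\tilde h\rangle$. This replaces $(\sigma,N)$ by $(-\sigma,N^\sim)$ in $T$, $R$ and $\mathcal K$, and hence in $G$. Therefore $\chi(\sigma;N)=\chi(-\sigma;N^\sim)$ and $\Sigma(N^\sim)=-\Sigma(N)$. In particular, $\Sigma(N-N_o)=0$.

The segment from $N-N_o$ to $N$ consists of convex combinations of $N$ and $N^\sim$, so it lies in the ball of radius $\|N\|$. Integrating the derivative of $\Sigma$ along it proves (10). The bound on $L$ follows from Cauchy's estimate for $g'(jk)$. The value of $L(s^{-\ell})$ follows by substitution.

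(iii) Exponents are defined modulo $2j$, so take $\operatorname{Re}\sigma\ge0$ and $|\operatorname{Im}\sigma|\le1$. If $|\sigma|\ge1/2$, then $T(\sigma+\partial)$ has a uniformly bounded inverse, while $\mathcal K$ has norm $O(\eta)$. For small $\eta$, (11) forces $h=0$.

It remains to consider the two zeros $\sigma_1,\sigma_2$ of $\chi$. The function $\chi$ is real on the real axis, and $\chi(1/2)>0$. Hence on $[-1/2,1/2]$ it is the real polynomial $(\sigma-\sigma_1)(\sigma-\sigma_2)$ times a positive function. The hypotheses give $\sigma_1\sigma_2>0$ and $\sigma_1+\sigma_2<0$, so both zeros have negative real part. ∎

### 4.3 The critical growth exponent

At large amplitude, the factor $\omega^{-2}$ in (7) makes every fixed controller small. Lemma 3 therefore applies without any restriction on the gain.

**Theorem 5.** *Suppose Assumptions I and II hold. Consider any controller (4) whose network linearisation $K(s)$ is NI and non-constant. Then $K(s)-K(-s)^T$ vanishes at infinity to a finite odd order $\ell$. If*
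$$r>1+4/\ell,$$
*all sufficiently large amplitudes are unstable, and the closed loop has an amplitude ceiling. In particular, if $r>5$, every such controller imposes a ceiling.*

*Proof.* If $K=K^\sim$, then $K$ has no poles in either closed half-plane and is constant. This is excluded, so
$$K_o(s)=Xs^{-\ell}+O(|s|^{-\ell-1})$$
at infinity, for some integer $\ell\ge0$ and some real matrix $X\ne0$.

The NI inequality says that $jK_o\ge0$ on the positive imaginary axis. Hence $j^{1-\ell}X$ is nonzero and positive semidefinite, and $\gamma=j^{1-\ell}\operatorname{tr}X>0$. Since $X$ is real, $\ell$ is odd. Since $\operatorname{tr}K_o$ is an odd function,
$$\operatorname{tr}K_o(s)=(\operatorname{tr}X)s^{-\ell}+O(|s|^{-\ell-2}).$$

For large $\alpha$, the function (7) belongs to $\mathscr B$ with $d=n-1$. It satisfies $\|N\|=O(\omega^{-2})$ and $\|N_o\|=O(\omega^{-2-\ell})$. By (10),
$$\Sigma(N)=\omega^{-2-\ell}\big[\gamma\Lambda_\ell(\alpha)+O(\omega^{-2})\big].\tag{12}$$
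If $\ell(r-1)>4$, Lemma 2(i) shows that this is positive for all large $\alpha$. At least one exponent then has positive real part, so $\alpha$ is unstable. Lemma 1(i) gives the ceiling. ∎

We now construct a controller that avoids the ceiling. Consider
$$M(s)=\epsilon\,\frac{s+1}{(s+b)^2}.\tag{13}$$

**Theorem 6.** *Suppose Assumptions I and II hold, together with one of the following conditions:*

*(a) $r<5$;*

*(b) there is $c_0>0$ such that $f(y)\le yf'(y)\le5f(y)-c_0y$ for all $y>0$.*

*Then there are $b,\mu_0>0$ and $\alpha_0\ge0$, depending only on $f$, with the following property. On every graph, and for $0<\epsilon\le\mu_0/\lambda_n$, the controller (13) is admissible and every amplitude $\alpha>\alpha_0$ is stable. Hence there is no ceiling. In case (b), one can take $\alpha_0=0$, and $\alpha_\infty$ is a continuous function of the initial state.*

*Proof.* We first show that, for some $\alpha_0$ and $c>0$,
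$$\tau\ge0\quad\text{and}\quad\Lambda_1\le-c\,\omega^{-2}\qquad\text{for all }\alpha>\alpha_0.\tag{14}$$
In case (a), this follows from $\tau(\infty)>0$ and $\Lambda_1(\infty)<0$. In case (b), $f(y)/y$ is nondecreasing, so (2) gives $\tau\ge0$. Also,
$$\rho(\alpha,x)\ge\frac{c_0\alpha}{2f(\alpha)}=\frac{c_0}{2w\omega^2}.$$
Lemma 2 then gives (14) with $\alpha_0=0$.

Let $0<b\le\min\{1/4,\sqrt\kappa/8\}$ and $M_b(s)=(s+1)/(s+b)^2$. Direct calculation gives, for real $x$,
$$M_b(jx)=\frac{b^2-(1-2b)x^2-jx(x^2+2b-b^2)}{(b^2+x^2)^2},\tag{15}$$
and
$$\frac{M_b(s)-M_b(-s)}2=\frac1s+\frac{(3b^2-2b)s^2-b^4}{s(s^2-b^2)^2}.\tag{16}$$
By (15), the controller (13) is OSNI with $\delta=(2b-b^2)/\epsilon$. Its only zero is $-1$, so it is admissible if $\mu_0<\kappa b^2$.

Fix a mode $i\ge2$ and put $\mu=\epsilon\lambda_i\in(0,\mu_0]$. Then $N(s)=\mu\omega^{-2}M_b(\omega s)$. On $\Omega$ we have $|\omega s|\ge\sqrt\kappa/4\ge2b$. Using (16), we obtain
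$$\|N\|=O(\mu\omega^{-3}),\qquad\|N_o-\mu\omega^{-3}s^{-1}\|=O(\mu b\omega^{-5}),$$
with constants depending only on $\kappa$. For small $\mu_0$, (10) and (14) give
$$\Sigma(N)\le\mu\omega^{-5}\big[-c+O(b)+O(\mu)\big].$$
Fix $b$ small and then take $\mu_0$ small. This makes $\Sigma(N)<0$ for all $\alpha>\alpha_0$.

Next, (15) gives $\operatorname{Re}N(jk)\le-\mu/(4k^2\omega^4)$. The sums $\sum_k\varphi_k^2$ and $\sum_k\psi_k^2/k^2$ are positive and continuous on $[0,\infty]$, so they are bounded away from zero. After decreasing $\mu_0$, (9) shows that the real matrix $G(0)$ satisfies
$$G_{11}\le-c\mu\omega^{-4},\qquad G_{22}\le-c\mu\omega^{-4},\qquad G_{12}+G_{21}=O(\mu^2\omega^{-6}).$$
Since $\tau\ge0$ and $G_{12}G_{21}\le\frac14(G_{12}+G_{21})^2$, it follows that
$$\chi(0)=G_{11}G_{22}-\tau G_{11}-G_{12}G_{21}\ge c\mu^2\omega^{-8}-O(\mu^4\omega^{-12})>0$$
for small $\mu_0$.

Finally, $\sup_{\operatorname{Re}s\ge0}|N|\le\mu_0\kappa^{-1}\sup_{\operatorname{Re}s\ge0}|M_b|$, which is less than $\eta$ for small $\mu_0$. Lemma 3(iii) now applies to every mode. Thus every $\alpha>\alpha_0$ is stable, and Lemma 1(ii) excludes a ceiling.

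In case (b), Lemma 1(ii) and continuous dependence over finite times show that $\alpha_\infty$ is continuous wherever it is positive. Where it is zero, continuity follows from the upper semicontinuity in Theorem 4. ∎

These results give a complete answer for two natural families of springs.

**Theorem 7.** *Fix a graph, and let $f$ be either*

*(A) $f(y)=\kappa y+\beta|y|^{r-1}y$, with $\kappa,\beta>0$ and $r>1$; or*

*(B) an odd polynomial of degree $r\ge3$ with $f'>0$ on $\mathbb R$.*

*Call $f$ supercritical if $r>5$, or if it is a quintic polynomial with a negative cubic coefficient.*

*(i) If $f$ is supercritical, every controller covered by Theorem 5 imposes a ceiling $\alpha^*$. This includes every admissible $M(s)$. For such $M(s)$, all solutions reach consensus, but $\alpha_\infty$ is discontinuous at every point of every $\Gamma_\alpha$ with $\alpha>\alpha^*$.*

*(ii) Otherwise, an admissible controller (13) makes every amplitude stable and $\alpha_\infty$ continuous. Every open interval of positive amplitudes is then reached from a nonempty open set of initial states.*

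*Proof.* Both families satisfy Assumptions I and II.

(i) If $r>5$, the ceiling is given by Theorem 5. Suppose instead that $f=f_1y+f_3y^3+f_5y^5$ with $f_3<0<f_5$. Theorem 5 covers controllers with $\ell\ge3$, so let $\ell=1$. The numerator of $\rho$ is
$$(1-x^2)\,\alpha^2\big[2f_1+\tfrac12f_3\alpha^2(1+x^2)\big].$$
Its denominator is positive and at most $2\alpha f(\alpha)(1-x^2)$. Hence $\rho\le-c\alpha^{-2}$ for large $\alpha$, uniformly in $x$. Since $\omega$ grows like $\alpha^2$, Lemma 2 gives $\Lambda_1\ge c/\omega$. Thus (12) is again positive for large $\alpha$.

For admissible $M(s)$, we have $\alpha_\infty=\alpha$ on $\Gamma_\alpha$, whereas $\alpha_\infty\le\alpha^*$ on a dense set. This proves the discontinuity.

(ii) For $y>0$, the function $f$ is now a positive linear term plus nonnegative multiples of powers $y^m$ with $1<m\le5$. Condition (b) of Theorem 6 therefore holds with $c_0=4f'(0)$. The last assertion follows from continuity, since $\alpha_\infty=\alpha$ on $\Gamma_\alpha$. ∎

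**Remark 1.** The exponent five has a physical interpretation. At high frequency, the dissipative part of a proper controller decays at least as fast as $1/s$. An integrator driven by $q_\alpha$ absorbs, in each cycle, an energy proportional to $S(\alpha)$, which behaves like $\alpha^{(5-r)/2}$. For $r>5$, a larger oscillation therefore loses less energy per cycle than a smaller one. The controller remains dissipative, but it gives negative damping to small differences between the plants.

### 4.4 An explicit ceiling for first-order controllers

Consider now $M(s)=a/(s+b)$ with $a,b>0$. Let $\nu(\alpha)$ be the largest $(\pi/\omega)$-antiperiodic eigenvalue of $\mathcal H=d^2/dt^2+f'(q_\alpha)$. Using $q_\alpha$ in the Rayleigh quotient gives
$$\nu(\alpha)\ge\frac{\int q_\alpha\big(q_\alpha f'(q_\alpha)-f(q_\alpha)\big)\,dt}{\int q_\alpha^2\,dt},\tag{17}$$
where the integrals are over one period.

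**Lemma 4.** *Suppose Assumption I holds and $M(s)=a/(s+b)$ in (3). If $\nu(\alpha)>\lambda_2a/b$, then $\alpha$ is unstable.*

*Proof.* Put $\gamma=\lambda_2a/b$. We have $\mathcal H\dot q_\alpha=0$, and $\dot q_\alpha$ has exactly one zero in $[0,\pi/\omega)$. Since $\nu_1=\nu(\alpha)>0$, Theorem 3 gives $\nu_2=0<\gamma<\nu_1$.

For $\vartheta\in[0,1]$, let $\Psi_\vartheta$ be the monodromy matrix over $\pi/\omega$ of
$$\mathcal H\xi=\gamma[(1-\vartheta)\xi+\vartheta z],\qquad\dot z=b(\xi-z).\tag{18}$$
At $\vartheta=1$, this is the mode of (5) belonging to $\lambda_2$. At $\vartheta=0$, it is block triangular. The $\xi$-block of $\Psi_0$ has determinant one and, by Theorem 3, trace less than $-2$. Hence $\det(I+\Psi_0)<0$.

We claim that (18) never has a nonzero antiperiodic solution. Such a solution satisfies $\mathcal H\xi=\gamma\,m(d/dt)\xi$, where
$$m(s)=1-\vartheta+\frac{\vartheta b}{s+b}.$$
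On the imaginary axis, $m$ is nonzero and is a convex combination of two points of the disc $|m|^2\le\operatorname{Re}m$. Parseval's identity therefore gives
$$\int(\mathcal H\xi)^2dt\le\gamma\int\xi\,\mathcal H\xi\,dt.$$
In an orthonormal eigenbasis of $\mathcal H$, this reads $\sum_i\nu_i(\nu_i-\gamma)\xi_i^2\le0$. The coefficient $\nu_i(\nu_i-\gamma)$ is positive unless $\nu_i=0$. Thus $\mathcal H\xi=0$, so $m(d/dt)\xi=0$. It follows that $\xi=0$ and $z=0$.

Consequently $\det(I+\Psi_\vartheta)$ never vanishes, and $\det(I+\Psi_1)<0$. Since $\det(xI+\Psi_1)\to+\infty$ as $x\to+\infty$, the matrix $\Psi_1$ has a real eigenvalue less than $-1$. ∎

**Theorem 8.** *Let $M(s)=a/(s+b)$ in (3), with $a,b>0$.*

*(i) Under Assumptions I and II, the closed loop has an amplitude ceiling.*

*(ii) For $f(y)=\kappa y+\beta y^3$, with $\kappa,\beta>0$, a ceiling is*
$$\alpha^*=\sqrt{\frac{2\lambda_2a}{3\beta b}}.\tag{19}$$

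*(iii) For this $f$, fix $\bar\lambda<\kappa b/a$ and $\vartheta\in(0,1)$. There is $\lambda_*>0$ such that, on every graph with $\lambda_2\le\lambda_*$ and $\lambda_n\le\bar\lambda$, all amplitudes in $(0,\vartheta\alpha^*]$ are stable. On these graphs, no ceiling is smaller than $\vartheta\alpha^*$.*

*Proof.* (i) By Lemma 2(i), the right side of (17) divided by $\omega^2$ tends to the positive value of $(r-1)w\langle|\varphi|^{r+1}\rangle/\langle\varphi^2\rangle$ at $\alpha=\infty$. Thus $\nu(\alpha)\to\infty$, and Lemmas 4 and 1 apply.

(ii) We use a classical Lamé eigenfunction. Write $q=q_\alpha$ and $v=\sqrt{\kappa+\beta(\alpha^2+q^2)/2}$. Conservation of energy gives $\dot q^2=(\alpha^2-q^2)v^2$. Hence
$$\frac d{dt}\frac{\dot q}v=-qv,\qquad\frac d{dt}(qv)=\frac{\dot q}v\Big(\kappa+\frac\beta2\alpha^2+\beta q^2\Big).$$
Differentiating once more,
$$\frac{d^2}{dt^2}(qv)=-\Big(\kappa+3\beta q^2-\frac32\beta\alpha^2\Big)qv.$$
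Since $qv$ is antiperiodic, $\nu(\alpha)\ge\frac32\beta\alpha^2$. Lemmas 4 and 1 give (19).

(iii) Suppose the assertion fails. Then there is a sequence of pairs $(\alpha,\lambda)$ such that
$$\alpha\to0,\qquad0<\lambda\le\bar\lambda,\qquad\tfrac32\beta\alpha^2\le\vartheta^2\lambda a/b,$$
and such that the mode with controller $\lambda M$ is not stable. We may assume that $\lambda\to\lambda_\infty$.

If $\lambda_\infty>0$, the mode tends to a time-invariant system with characteristic polynomial
$$s^3+bs^2+\kappa s+\kappa b-\lambda_\infty a.$$
This polynomial is Hurwitz because $0<\lambda_\infty a<\kappa b$. Continuity of the monodromy matrix gives a contradiction.

If $\lambda_\infty=0$, both norms of $N$ in Lemma 3(iii) are $O(\lambda)$. Formula (2) is analytic in $\alpha^2$ near zero and gives $\omega^2=\kappa+\frac34\beta\alpha^2+O(\alpha^4)$. Therefore
$$\tau=\frac{3\beta\alpha^2}{4\kappa}+o(\lambda).$$
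Put $m=M(j\sqrt\kappa)/\kappa$. Then $\operatorname{Im}m<0<\operatorname{Re}m$ and $|m|^2=a\operatorname{Re}m/(\kappa b)$.

The limits at $\alpha=0$ in Lemma 2(i), together with (9) and (10), give the following values at $\sigma=0$, up to errors $o(\lambda)$:
$$G_{11}=G_{22}=\tfrac\lambda2\operatorname{Re}m,\qquad G_{12}=-G_{21}=\tfrac\lambda2\operatorname{Im}m,\qquad\Sigma(N)=\lambda\operatorname{Im}m.$$
Hence
$$\chi(0)=\frac{\lambda\operatorname{Re}m}{4\kappa}\Big(\frac{\lambda a}b-\frac32\beta\alpha^2\Big)+o(\lambda^2).$$
The bracket is at least $(1-\vartheta^2)\lambda a/b$. Eventually $\chi(0)>0$ and $\Sigma(N)<0$, so the mode is stable by Lemma 3(iii). This is a contradiction. The statement about ceilings follows from Lemma 1(ii). ∎

**Remark 2.** Shi et al. (2021) use strictly proper controllers whose output is constant only when their state is constant. This excludes finite zeros. A scalar OSNI controller of this kind is either $a/(s+b)$ or has $\ell\ge3$. By Theorems 8(i) and 5, all such controllers impose a ceiling once $r>7/3$, and in particular for Duffing plants. The zero in (13) is therefore needed.

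## 5. Example

We first revisit the four pendulums of Shi et al. (2021). After division by the moment of inertia, their data are
$$f(y)=20y+19.6\sin y,\qquad M(s)=\frac{40}{s+10},\qquad\lambda_2=1.$$
Assumption II does not hold, but Lemmas 1 and 4 require only Assumption I. An amplitude is unstable if $\nu(\alpha)>4$.

Take $\alpha=2\pi$ and $q=q_\alpha$. Then
$$\dot q^2=20(\alpha^2-q^2)(1-g),\qquad g=1.96\,\frac{1-\cos q}{\alpha^2-q^2}.$$
With $x=2\pi-|q|$, we have $\alpha^2-q^2=x(4\pi-x)$ and $1-\cos q\le\min\{x^2/2,2\}$. Hence $0\le g\le1.96/(4\pi-2)<0.19$. Under the substitution $q=\alpha\cos\phi$, the weight $\sqrt{20}\,dt/d\phi$ therefore lies in $[1,10/9]$.

With a constant weight, the ratio of the means of $q^2\cos q-q\sin q$ and $q^2$ is $-2J_2(2\pi)>0.57$, where $J_2$ is the Bessel function. Since $|q^2\cos q-q\sin q|\le2q^2$, (17) gives
$$\nu(2\pi)\ge19.6\cdot\tfrac9{10}\big(0.57-\tfrac29\big)>6.$$
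Thus an open interval of amplitudes around $2\pi$ is unstable. These synchronous motions exist, but the network converges to them only from a null set.

Next, consider $n$ plants $\ddot y_i+y_i+y_i^3=u_i$ on a path, with $M(s)=1/(s+5)$. Here $\lambda_n<4$ and $\lambda_2=4\sin^2(\pi/(2n))$, so the controller is admissible and every solution reaches consensus. By Theorem 8,
$$\alpha_\infty\le\frac\pi n\sqrt{\frac2{15}}<\frac{1.15}n$$
for almost every initial state. The constant $\pi\sqrt{2/15}$ is optimal as $n\to\infty$. One hundred such plants almost always agree on an amplitude below $0.0115$, however large and however nearly synchronous their initial motion. With a suitable controller (13), the same network can agree stably on any amplitude.

## 6. Conclusion

Global output consensus does not imply that a network of NI plants can retain a large common oscillation. For springs $\kappa y+\beta|y|^{r-1}y$ with $r>1$, an admissible OSNI controller without an amplitude ceiling exists exactly when $r\le5$, and a second-order controller then makes all amplitudes stable. For $r>5$, neither higher order, higher gain nor smooth nonlinear terms remove the ceiling, as long as the controller uses relative outputs and its linearisation is stable, NI and non-constant. The analysis uses odd springs and plants with one degree of freedom. Asymmetric springs and multivariable plants are not covered.
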